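# Mode Identifiability Is Decidable in Polynomial Time, but Mode Detectability Is Undecidable, for Linear Systems with Rich Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the constant hidden mode of a linear system with arbitrary unknown inputs and bounded-norm noise can be recovered from its outputs. The noise is assumed to be rich, meaning that it approaches every admissible finite pattern infinitely often. This holds almost surely for independent, identically distributed noise with full support. We give necessary and sufficient conditions for the output to determine the mode, both for tight Euclidean noise bounds and for unknown full-dimensional noise sets. For rational data, both conditions can be checked in polynomial time. When they hold, an observer that tracks running maxima of residuals settles on the true mode after finitely many steps. For unknown noise sets, this observer needs a lower bound on their thickness. In contrast, we prove that it is undecidable whether set-valued elimination eventually removes all false modes. This holds already for two stable, single-output modes of a fixed dimension that have tight noise bounds and no unknown inputs, and that differ only in their process noise matrix.

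**Keywords:** Mode estimation, Fault detection, Set-valued observers, Unknown inputs, Undecidability

## 1. Introduction

Faults, attacks and the intentions of other agents are often modeled as hidden modes of a system with unknown inputs. When only bounds on the noise are available, the usual estimator keeps a list of candidate modes and deletes each one whose residual exceeds a worst-case threshold. Such an estimator never discards the true mode. A designer also needs to know whether the list will shrink to one entry and, if not, whether a different estimator could do better.

*Literature review.* Khajenejad and Yong developed elimination-based observers for linear [2] and nonlinear [1], [3] hidden mode systems. They called a system *mode detectable* if all false modes are eventually deleted, and they proposed sufficient conditions for this property. For Gaussian noise, likelihood-based estimators and consistency conditions appear in [4]. Tests for disjointness of two output sets over a given horizon appear in [5], [6]. Such tests require the models to separate under every noise realization, which linear modes cannot do without excitation. The use of noise that approaches the boundary of its range is familiar from set-membership identification [7], [8]. To our knowledge, no exact and checkable condition was available for mode recovery with partial measurements, unknown inputs and bounded noise.

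Our positive results build on parity relations [9] and have relatives in probability and signal processing. Kanter [10] showed that the $L^p$ norms of linear combinations of translates determine a scalar function up to shift and sign, unless $p$ is an even integer. This is the single-channel prototype of our first criterion. Our second criterion is a geometric counterpart of the uniqueness theorems for linear structures in [11]. Minkowski sums of supports are also used in bounded component analysis [12].

On the negative side, containment of zonotopes is co-NP-complete [13]. Undecidability is known for systems with switching or saturation [14], for reachability with nonconvex control sets [15], and for stability of model predictive control [16]. Our reduction uses Paterson's matrix encoding of words [17], but the resulting systems are linear and time-invariant, and their only constraints are Euclidean balls.

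*Contributions.* For linear modes and rich noise, we show that the two questions above have very different answers.

1. We characterize when the output determines the mode, for tight bounds and for unknown noise sets. Both criteria are decidable in polynomial time for rational data (Theorem 2). With tight bounds and the noise structure of [1], two modes can be confused exactly when their process noise paths agree up to a delay and a constant orthogonal matrix, once the unknown inputs of both are filtered out. Generically, $p$ unknown inputs then require exactly $2p+1$ sensors.
2. We give an observer that finds the mode whenever these criteria allow it, including cases where elimination never succeeds (Theorem 1). For unknown noise sets it needs a lower bound on their thickness.
3. We prove that mode detectability under tight bounds is undecidable, even for two single-output linear modes of a fixed dimension (Theorem 3). Hence no checkable necessary and sufficient condition exists for any class containing these systems, such as the nonlinear class of [1].

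*Notation.* Sequences are identified with formal series in the unit delay $\zeta$, so $y=\sum_k y_k\zeta^k$. Sums of sets are Minkowski sums, and an empty sum is $\{0\}$. We use standard facts on support functions and faces of convex sets from [18].

## 2. Problem Statement

For each mode $q\in\{1,\dots,Q\}$, with $Q\ge2$, consider

$$
\begin{aligned}
x_{k+1}&=A^qx_k+G^qd_k+\textstyle\sum_{i=1}^m W_i^q\omega_k^i,\\
y_k&=C^qx_k+H^qd_k+\textstyle\sum_{i=1}^m V_i^q\omega_k^i,
\end{aligned}\tag{1}
$$

where $x_k\in\mathbb R^n$, $y_k\in\mathbb R^l$ and $d_k\in\mathbb R^p$. Each noise channel $\omega^i_k\in\mathbb R^{n_i}$ satisfies $\|\omega_k^i\|_2\le1$. The initial state and the unknown input $d$ are arbitrary. In particular, $d$ may be unbounded and may depend on the entire noise sequence. We assume neither stability nor observability. A known input can be included by appending it to both $d$ and $y$.

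The *standard model* is the linear case of [1]. It has $m=2$, with a term $W^qw_k$ in the state equation and a term $v_k$ in the output equation. Here $w_k=\eta_w\omega_k^1\in\mathbb R^n$, $v_k=\eta_v\omega_k^2\in\mathbb R^l$ and $\eta_w,\eta_v>0$.

**Assumption 1.** The true mode $q^*$ does not change over time.

Some excitation is necessary, because every mode can produce $y\equiv0$. Unlimited input energy, which is used for this purpose in [1], is not enough. For example, let $y_k=H^qd_k+v_k$ with $H^1=(1,0)^\top$ and $H^2=(0,1)^\top$. The output of mode 1 under $d_k\equiv\eta_v/2$ and $v\equiv0$ is explained forever by mode 2. We therefore take the excitation from the noise.

**Definition 1 (Rich Noise).** Let $K=(K_1,\dots,K_m)$ be nonempty compact subsets of the unit balls. A noise sequence with values in $\prod_iK_i$ is *$K$-rich* if every finite string of points of $\prod_iK_i$ is approximated, to any accuracy, by infinitely many blocks of consecutive samples.

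Noise that is i.i.d. from some time on, with support $\prod_iK_i$, is almost surely $K$-rich. This follows by applying the Borel–Cantelli lemma to a countable dense set of strings. We consider the following classes of *admissible* $K$.

- **(T)** Tight bounds: each $K_i$ is the unit ball.
- **(U)** Unknown sets: each $\operatorname{conv}K_i$ has nonempty interior.
- **(U$_\rho$)** Unknown sets of known thickness: each $\operatorname{conv}K_i$ contains a ball of a given radius $\rho>0$.

A *run* of mode $q$ is an output of (1) generated by some $x_0$, some $d$, and noise that is $K$-rich for some admissible $K$.

**Definition 2 (Mode Identifiability).** The system is *mode identifiable* if no sequence is a run of two different modes.

A mode is *consistent* with $y_0,\dots,y_k$ if it reproduces these data with some $x_0$, some $d$ and some noise in the unit balls. An observer that never discards the true mode must retain every consistent mode. The next definition therefore describes the best possible elimination scheme.

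**Definition 3 (Mode Detectability).** The system is *mode detectable* if, under (T), every false mode becomes inconsistent in finite time along every run.

**Problem 1.** For system (1):

(i) design an observer that settles on $q^*$;

(ii) characterize mode identifiability;

(iii) determine whether mode detectability can be checked.

## 3. Proposed Observer Design

The observer compares modes in pairs. It records how large a residual actually becomes and compares this value with each mode's prediction.

### 3.1. Common Residuals and Exact Thresholds

Fix two modes $q\ne q'$, and write their objects without and with a prime. In mode $q$,

$$
y=Ox_0+\Gamma d+\textstyle\sum_iF_i\omega^i,
$$

where $O=C(I-\zeta A)^{-1}$, $\Gamma=H+\zeta OG$ and $F_i=V_i+\zeta OW_i$.

Put $\Theta=[\Gamma\ \ \Gamma']$. Choose a polynomial matrix $N$ whose $s\ge0$ rows form a basis of the left kernel of $\Theta$ over $\mathbb R(\zeta)$. Scale $N$ so that $NO$, $NO'$, $P_i\triangleq NF_i$ and $P_j'\triangleq NF_j'$ are polynomial, and let $D$ bound their degrees. Appendix A constructs such an $N$ with $D=2n(2p+1)$. The *common residual* $r=Ny$ satisfies

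$$
r=NOx_0+\textstyle\sum_iP_i\omega^i \tag{2}
$$

in mode $q$, and the primed identity in mode $q'$.

Let $E$ be the space of Laurent polynomials with coefficients in $\mathbb R^s$, with inner product $\langle\lambda,z\rangle=\sum_k\lambda_k^\top z_k$. Let $E_0$ be the subspace supported on the times $[-D,2D]$. One sample of channel $i$ leaves a trace in the residual, which we describe by

$$
Z_i\triangleq P_i\operatorname{conv}K_i\subset E,\qquad R_i\triangleq P_i\mathbb R^{n_i}\subset E .
$$

Both sets are supported on $[0,D]$. For admissible $K$, the set $Z_i$ has nonempty interior in $R_i$. For $\lambda\in E_0$, define

$$
h_K(\lambda)\triangleq\sum_{k\in\mathbb Z}\sum_i\max_{z\in Z_i}\langle\lambda,\zeta^kz\rangle,\qquad r_t(\lambda)\triangleq\sum_k\lambda_k^\top r_{t+k}.
$$

**Lemma 1.** If mode $q$ is true and the noise is $K$-rich, then $\sup_{t>2D}r_t(\lambda)=h_K(\lambda)$ for all $\lambda\in E_0$.

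*Proof.* For $t>2D$, the term $NOx_0$ in (2) does not contribute, so

$$
r_t(\lambda)=\sum_{k=-2D}^{2D}\sum_i\langle\lambda,\zeta^kP_i\omega^i_{t+k}\rangle. \tag{3}
$$

Each noise sample occurs in one term. The maximum of (3) over all strings in $\prod_iK_i$ is therefore $h_K(\lambda)$, and rich noise approaches a maximizing string. ∎

We call the pair *separated* if $h_K$ and $h'_{K'}$ are different functions on $E_0$ for all admissible $K,K'$.

### 3.2. Mode Observer

A *test set* for the pair is a finite set $\mathcal L\subset E_0$ such that

$$
\mathcal H=\{(h_K(\lambda))_{\lambda\in\mathcal L}:K\text{ admissible}\}
$$

and its primed counterpart $\mathcal H'$ lie at a distance $\gamma>0$ in the maximum norm.

**Algorithm 1 (Running-Maximum Mode Observer).** At each time $k>4D$:

1. For each pair and each $\lambda\in\mathcal L$, update $M_k(\lambda)=\max_{2D<t\le k-2D}r_t(\lambda)$.
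2. Award the pair to $q$ if the vector $M_k$ is closer to $\mathcal H$ than to $\mathcal H'$, and to $q'$ otherwise.
3. Output as $\hat q_k$ the mode that wins all its pairs. If there is none, output any mode.

The observer stores a fixed window of outputs and one number per test.

**Theorem 1.** Assume (T) or (U$_\rho$), and suppose that every pair is separated. Then test sets exist, and under (T) they can be singletons. Along every run, $\hat q_k=q^*$ for all large $k$. If the noise is i.i.d. with support $\prod_iK_i$, the time of the last error has an exponentially decaying tail, uniformly in $x_0$ and $d$.

*Proof.* Under (T), take one $\lambda$ at which the two thresholds differ.

Under (U$_\rho$), the tuples of convex hulls form a compact family in the Hausdorff metric, by Blaschke's selection theorem. The value $h_K(\lambda)$ is continuous on this family. A vector $\lambda$ that distinguishes one pair $(K,K')$ also distinguishes all nearby pairs. A finite subcover gives $\mathcal L$ for which $\mathcal H$ and $\mathcal H'$ are compact and disjoint.

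Now consider a pair containing the true mode. By Lemma 1, $M_k$ increases to the corresponding threshold vector. Once it is within $\gamma/2$ of that vector, the true mode wins the pair forever.

For i.i.d. noise, the event $r_t(\lambda)>h_K(\lambda)-\gamma/2$ has a fixed positive probability. By (3), these events do not involve $x_0$ or $d$, and they are independent for times spaced $4D+1$ apart. A union bound over the tests gives the tail estimate. ∎

**Remark 1.** After $\hat q_k$ has settled, any valid mode-matched state and input observer for mode $\hat q_k$ encloses the true state and input. Unlike elimination, Algorithm 1 does not certify that it has settled.

The algorithm also tolerates small nonlinearities. An additional term of norm at most $\varepsilon$ in the state equation changes each $r_t(\lambda)$ by at most $c\varepsilon$, where $c$ depends only on $NO$, $NO'$ and $\mathcal L$. Convergence is preserved when $c\varepsilon<\gamma/2$ for every pair.

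## 4. Mode Identifiability

We now show that separation is necessary as well as sufficient, and we express it algebraically.

For $P_i\neq0$, write $P_i=\zeta^{\nu_i}\tilde P_i$ with $\tilde P_i(0)\ne0$. Stack the coefficients of $\zeta^0,\dots,\zeta^D$ in $\tilde P_i$ into a matrix $\bar P_i$, and put $S_i=\bar P_i\bar P_i^\top$. Channel $i$ has *weight* $c_i=\sqrt{\operatorname{tr}S_i}$ and *shape* $S_i/\operatorname{tr}S_i$. Under (T), two channels have the same shape exactly when their ellipsoids $Z_i$ agree up to a shift and a positive factor.

**Definition 4.** The *signature* of a mode, relative to the pair, assigns to each shape the total weight of the channels with that shape. The pair is *interlocked* if, for all $i$ and $j$,

$$
R_i=\sum_{j}\sum_{|\tau|\le D}(R_i\cap\zeta^\tau R_j'),\qquad
R_j'=\sum_{i}\sum_{|\tau|\le D}(R_j'\cap\zeta^{-\tau}R_i).
$$

We need two facts about Minkowski sums and a construction of common runs.

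**Lemma 2.** If $S_1,\dots,S_\kappa$ are nonzero, pairwise nonproportional, positive semidefinite matrices, then the functions $\sqrt{\lambda^\top S_i\lambda}$ are linearly independent.

*Proof.* For generic vectors $u,v$, all the numbers $v^\top S_iv$ are positive and the ratios $u^\top S_iu/v^\top S_iv$ are distinct. The nonnegative quadratics $p_i(t)=(u+tv)^\top S_i(u+tv)$ are then pairwise nonproportional. Each has one root $t_i$ in the closed upper half-plane, and this root determines it up to scale. Hence the $t_i$ are distinct.

Suppose that $\sum_i\alpha_i\sqrt{p_i}=0$ on $\mathbb R$. If $t_i$ is real, then $\sqrt{p_i}$ is the only function that is not differentiable there, so $\alpha_i=0$. For nonreal $t_i$, continue the remaining identity analytically along a path toward $t_i$ that avoids the other roots. Only the derivative of $\sqrt{p_i}$ becomes unbounded, so again $\alpha_i=0$. ∎

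**Lemma 3.** Let $X+\tilde X=\sum_jY_j$ be an equality between finite sums of nonempty compact convex sets in a Euclidean space. Let $R$ be the subspace parallel to the affine hull of $X$, and let $T_j$ be a subspace containing $Y_j$. Then $R=\sum_j(R\cap T_j)$.

*Proof.* Convex functions are differentiable almost everywhere. Choose $\lambda\in R^\perp$ at which the support functions of all the $Y_j$, restricted to $R^\perp$, are differentiable. Then the face $Y_j^\lambda$ on which $\lambda$ is maximal projects to a single point of $R^\perp$. It therefore lies in a translate of $R\cap T_j$.

Faces add under Minkowski sums, and $\lambda$ is constant on $X$. Hence $X+\tilde X^\lambda=\sum_jY_j^\lambda$, which places $X$ in a translate of $\sum_j(R\cap T_j)$. ∎

**Lemma 4.** Let $K,K'$ consist of convex sets with nonempty interior that contain $0$. Suppose there are finitely many compact convex sets $X_\alpha\subset E$ containing $0$, with labels $i(\alpha)$, $j(\alpha)$ and $\tau(\alpha)\in\mathbb Z$, such that

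$$
Z_i=\sum_{i(\alpha)=i}X_\alpha,\qquad Z_j'=\sum_{j(\alpha)=j}\zeta^{-\tau(\alpha)}X_\alpha\qquad\text{for all }i,j .
$$

Then the two modes produce a common output from zero initial states, with $K$-rich and $K'$-rich noise, respectively.

*Proof.* Choose a rational matrix $\Theta^-$ with $\Theta\Theta^-\Theta=\Theta$. Let $k_1\geq 0$ be at least the order of its pole at $\zeta=0$, and let $k_0=k_1+\max_\alpha|\tau(\alpha)|$.

Draw $\xi_{\alpha,k}$ independently and uniformly from $X_\alpha$ for $k\ge k_0$, and set $\xi_{\alpha,k}=0$ otherwise. Define

$$
z_{i,k}=\sum_{i(\alpha)=i}\xi_{\alpha,k}\in Z_i,\qquad
z'_{j,k}=\sum_{j(\alpha)=j}\zeta^{-\tau(\alpha)}\xi_{\alpha,k-\tau(\alpha)}\in Z'_j .
$$

Set both noises to zero for $k<k_1$. For $k\ge k_1$, draw $\omega^i_k$ uniformly from the fiber $\{\omega\in K_i:P_i\omega=z_{i,k}\}$, using fresh randomness. Draw $\omega'^j_k$ in the same way.

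For large $k$, the variables $z_{i,k}$ are independent, and each has a time-invariant law with support $Z_i$. An open ball inside $K_i$ maps onto a relatively open subset of $Z_i$, and it meets each fiber over that subset in positive measure. Thus $\omega$ is eventually i.i.d. with support $\prod_iK_i$. The same argument applies to $\omega'$, so both sequences are almost surely rich. Fix such an outcome.

By construction,

$$
\sum_iP_i\omega^i=\sum_{\alpha,k}\zeta^k\xi_{\alpha,k}=\sum_jP_j'\omega'^j .
$$

Hence $e=\sum_iF_i\omega^i-\sum_jF'_j\omega'^j$ satisfies $Ne=0$. The rows of $I-\Theta\Theta^-$ annihilate $\Theta$, so they are rational combinations of the rows of $N$. It follows that $e=\Theta\Theta^-e$.

Since $\zeta^{k_1}$ divides $e$, the vector $\Theta^-e$ is a power series. Write it as $(-d,d')$. Then $\Gamma d+\sum_iF_i\omega^i=\Gamma'd'+\sum_jF'_j\omega'^j$. ∎

**Theorem 2 (Necessary and Sufficient Conditions for Mode Identifiability).** Under (T), and also under (U), the following are equivalent for a pair of modes:

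(a) the two modes share a run;

(b) the pair is not separated;

(c) the signatures coincide, in case (T), or the pair is interlocked, in case (U).

Thus the system is mode identifiable if and only if (c) fails for every pair. For rational matrices, this can be decided in polynomial time.

*Proof.* Lemma 1 gives (a) ⇒ (b).

*(b) ⇒ (c).* Let $\pi$ be the orthogonal projection onto $E_0$. Equality of $h_K$ and $h'_{K'}$ on $E_0$ means that

$$
\sum_{i,k}\pi(\zeta^kZ_i)=\sum_{j,\tau}\pi(\zeta^\tau Z_j'), \tag{4}
$$

where only finitely many terms are nonzero.

Under (T), the terms are centered ellipsoids. By Lemma 2, the multiples of any nonzero ellipsoid $X$ have the same total coefficient on both sides of (4). Take a shape that occurs in either mode, and let $X$ be its ellipsoid of weight one whose earliest nonzero time is $0$.

If $\pi(\zeta^kZ_i)=cX$ with $c>0$, then some element of $\zeta^kZ_i$ is nonzero at time $0$. So $\zeta^kZ_i$ is supported on $[-D,D]$, and $\pi$ leaves it unchanged. The equality therefore holds exactly when channel $i$ has the chosen shape, $k=-\nu_i$ and $c=c_i$. The same applies to the primed terms, so the signatures coincide.

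Under (U), apply Lemma 3 to (4) with $X=Z_i$. This gives

$$
R_i=\sum_{j,\tau}\big(R_i\cap\pi(\zeta^\tau R_j')\big).
$$

For $|\tau|\le D$, the projection leaves $\zeta^\tau R'_j$ unchanged. For $|\tau|>D$, the projected space is supported outside $[0,D]$, so the intersection is zero. This proves the first identity of Definition 4. The second follows by symmetry.

*(c) ⇒ (a).* We verify the hypothesis of Lemma 4.

Under (T), consider a shape with total weight $c$ and normalized ellipsoid $X$ as above. Its channels satisfy $Z_i=c_i\zeta^{\nu_i}X$ and $Z_j'=c_j'\zeta^{\nu_j'}X$. For each such $i$ and $j$, take

$$
X_{ij}=\frac{c_ic_j'}{c}\,\zeta^{\nu_i}X,\qquad \tau=\nu_i-\nu_j' .
$$

Both required sums follow from $\sum_ic_i=\sum_jc'_j=c$.

Under (U), let $X_{ij\tau}$ be the centered ball of radius $\varepsilon$ in $R_i\cap\zeta^\tau R'_j$, for $|\tau|\le D$. Define $Z_i$ and $Z_j'$ by the sums in Lemma 4. Since the pair is interlocked, these are neighborhoods of $0$ in $R_i$ and $R'_j$. For small $\varepsilon$, the set

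$$
K_i=\{\omega:\|\omega\|_2\le1,\ P_i\omega\in Z_i\}
$$

is convex, has $0$ in its interior, and satisfies $P_iK_i=Z_i$. Define $K'_j$ likewise.

The complexity claim is proved in Appendix A. ∎

Theorems 1 and 2 together show that Algorithm 1 succeeds under (T) whenever any observer can succeed on all runs. If the system is identifiable under (U), the algorithm succeeds under every (U$_\rho$), however conservative the outer noise bounds are.

**Corollary 1.** In the standard model under (T), two modes share a run if and only if

$$
N(\zeta)\,C(I-\zeta A)^{-1}W=\zeta^\tau N(\zeta)\,C'(I-\zeta A')^{-1}W'\,\Omega
$$

for some integer $\tau$ and some constant orthogonal matrix $\Omega$.

*Proof.* The measurement channels satisfy $P_2=P_2'=\eta_vN$, so they contribute equally to both signatures. The signatures thus agree exactly when $P_1=P_1'=0$ or $\bar P_1\bar P_1^\top=\bar P_1'\bar P_1'^\top$. The latter is equivalent to $\bar P_1=\bar P_1'\Omega$ with $\Omega$ orthogonal. ∎

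**Corollary 2.** Fix $n,l\ge1$ and $p\ge0$. For Lebesgue-almost all system matrices, the standard model is mode identifiable under (T) if and only if $l\ge2p+1$.

*Proof.* If $l\le2p$, then $\Theta(0)=[H\ \ H']$ generically has full row rank. Hence $s=0$ and both signatures are empty.

If $l>2p$, the top $2p$ rows of $\Theta$ are generically independent. With these rows as pivots, formula (7) of Appendix A makes the coefficients of $P_1$ and $P_1'$ polynomial in the system matrices. The difference between their sums of squared coefficients is therefore a polynomial.

This polynomial is nonzero at $A=A'=0$, $G=G'=0$, $[H\ \ H']=[I_{2p}\ \ 0]^\top$, $W=I$, $W'=0$, with all entries of $C$ equal to one. It is thus nonzero almost everywhere, and there the identity in Corollary 1 fails. ∎

## 5. Mode Detectability

Identifiability asks whether two threshold functions are equal. Elimination depends on whether one dominates the other, and we now show that no algorithm can decide this.

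We use the standard model with $Q=2$, $l=1$, $p=0$, $\eta_w=1$ and any fixed $\eta_v>0$:

$$
x_{k+1}=Ax_k+W^qw_k,\qquad y_k=(x_k)_1+v_k. \tag{5}
$$

Here $A$ is the nilpotent shift, $Ax=(x_2,\dots,x_n,0)^\top$. For a finitely supported scalar sequence $\lambda$, define

$$
g^q(\lambda)\triangleq\sum_{k\in\mathbb Z}\big\|(W^q)^\top(\lambda_{k+1},\dots,\lambda_{k+n})^\top\big\|_2 .
$$

**Lemma 5.** If $g^1(\lambda)\le g^2(\lambda)$ for all $\lambda$, then mode 2 is consistent with all data generated by mode 1. Otherwise, mode 2 becomes inconsistent along every run of mode 1. The same holds with the modes exchanged.

*Proof.* The first $n$ outputs can be matched by the choice of $x_0$, and later outputs do not depend on $x_0$. So mode $q$ is consistent with $y_0,\dots,y_k$ exactly when $(y_n,\dots,y_k)$ lies in a compact convex set. The support function of this set is $g^q(\lambda)+\eta_v\|\lambda\|_1$, for $\lambda$ supported on $[n,k]$. This proves the first claim.

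If $g^1(\lambda)>g^2(\lambda)$, richness gives a large $t$ with $\sum_k\lambda_ky_{t+k}>g^2(\lambda)+\eta_v\|\lambda\|_1$. Mode 2 is then inconsistent. ∎

The reduction has three steps. We encode a word problem in a signed sum of absolute values, pass to scalar sequences, and then merge all terms into two Euclidean norms.

### 5.1. Encoding a Word Problem

Post's correspondence problem asks, for given pairs of words $(u_i,u_i')$ over $\{1,2\}$, whether $u_{i_1}\cdots u_{i_t}=u'_{i_1}\cdots u'_{i_t}$ for some $t\ge1$ and some indices. It is undecidable for seven pairs [19]. It remains undecidable if we require $i_1=1$, since each pair can be tried as the first. We call an instance *solvable* if it has a solution with $i_1=1$.

Let $[u]$ be the value of the word $u$ in base 3. This encoding is injective because the digit $0$ is not used. As in [17], consider the linear maps

$$
\xi\mapsto\big(\xi_1,\ 3^{|u_i|}\xi_2+[u_i]\xi_1,\ 3^{|u_i'|}\xi_3+[u_i']\xi_1\big).
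$$

Divide them by a common positive integer to obtain matrices $M_1,\dots,M_7$ of induced $\ell_1$ norm at most one. Put

$$
\xi^\circ=M_1(1,0,0)^\top,\qquad \psi(\xi)=|\xi_1|-|\xi_2-\xi_3| .
$$

Distinct integers differ by at least one. Hence the instance is solvable if and only if $\psi(M\xi^\circ)>0$ for some product $M$ of zero or more of the $M_i$.

Write $a\wedge b=\min(|a|,|b|)$ for scalars, and $\xi\wedge b=\sum_j\xi_j\wedge b$ for a vector $\xi$. Consider

$$
\mu=(z^0,z^1,\dots,z^7,\sigma,\theta)\in\mathbb R^{26},\qquad z^i\in\mathbb R^3 .
$$

Its nine *blocks* are $z^0,\dots,z^7$ and $\sigma$. The block $\sigma$ starts a computation, $z^i$ applies $M_i$ for $i\geq1$, and $z^0$ stops it. The coordinate $\theta$ belongs to no block. Define

$$
\mathrm{in}(\mu)=\sum_{i=0}^7z^i,\qquad \mathrm{out}(\mu)=\sum_{i=1}^7M_iz^i+\sigma\xi^\circ .
$$

Let $\Pi(\mu)$ be the sum of $\mu_a\wedge\mu_b$ over unordered pairs of coordinates from different blocks. Finally, set

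$$
\begin{aligned}
\beta(\mu)&=(z^0_2-z^0_3)\wedge\theta-z^0_1\wedge\theta,\\
\varphi(\mu,\mu^+)&=\beta(\mu)+3\Pi(\mu)+\big(\mathrm{in}(\mu^+)-\mathrm{out}(\mu)\big)\wedge\theta+\mathrm{in}(\mu^+)\wedge(\theta^+-\theta).
\end{aligned}
$$

For a finitely supported sequence $(\mu_k)$, let $\Phi=\sum_k\varphi(\mu_k,\mu_{k+1})$.

**Lemma 6.** The functional $\Phi$ has the following properties:

(a) it vanishes on sequences in which only one of the 26 coordinates is ever nonzero;

(b) it takes a positive value;

(c) it takes a negative value if and only if the instance is solvable.

*Proof.* In (a), each minimum has a zero argument. For (b), take $\sigma_0=\theta_0=1$ and all other entries zero. This gives $\Phi=\|\xi^\circ\|_1>0$.

For (c), first suppose that $1,i_1,\dots,i_t$ is a solution. Put $\xi_{(1)}=\xi^\circ$ and $\xi_{(k+1)}=M_{i_k}\xi_{(k)}$. Take

- $\sigma_0=1$;
- $z^{i_k}_k=\xi_{(k)}$ for $1\le k\le t$;
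- $z^0_{t+1}=\xi_{(t+1)}$;
- $\theta_k=1$ for $0\le k\le t+1$;

and set all other entries to zero. Every term of $\Phi$ vanishes except $\beta(\mu_{t+1})$, which is negative.

Now suppose that the instance is not solvable. Define

$$
\mathcal V(\xi)=\sup_M\max\{\psi(M\xi),0\},\qquad \mathcal U(\xi,\theta)=\min\{\mathcal V(\xi),|\theta|\},
$$

where $M$ ranges over all products, including the identity. The function $\mathcal V$ is 1-Lipschitz in $\ell_1$. It satisfies $0\le\mathcal V(\xi)\le\|\xi\|_1$, $\mathcal V\ge\psi$ and $\mathcal V(M_i\xi)\le\mathcal V(\xi)$. It also vanishes on multiples of $\xi^\circ$. The first two properties give

$$
\begin{aligned}
|\mathcal U(\xi,\theta)-\mathcal U(\tilde\xi,\theta)|&\le(\xi-\tilde\xi)\wedge\theta,\\
|\mathcal U(\xi,\theta)-\mathcal U(\xi,\tilde\theta)|&\le\xi\wedge(\theta-\tilde\theta).
\end{aligned}\tag{6}
$$

Let

$$
f(\mu)=\beta(\mu)+\mathcal U(\mathrm{in}(\mu),\theta)-\mathcal U(\mathrm{out}(\mu),\theta).
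$$

If at most one block is nonzero, then $f\ge0$. Indeed:

- for the block $z^0$, we have $-\beta\le\min\{\max\{\psi(z^0),0\},|\theta|\}\le\mathcal U(z^0,\theta)$;
- for a block $z^i$ with $i\ge1$, we have $\mathcal V(M_iz^i)\le\mathcal V(z^i)$;
- for the block $\sigma$, we have $\mathcal V(\sigma\xi^\circ)=0$.

For general $\mu$, keep a block containing a block coordinate of largest modulus, and set the other blocks to zero. This moves $\mu$ by at most $\Pi(\mu)$ in $\ell_1$. For fixed $\theta$, the function $f$ is 3-Lipschitz in $\ell_1$. Hence $f+3\Pi\ge0$ everywhere. Together with (6), this gives

$$
\varphi(\mu,\mu^+)\ge\mathcal U(\mathrm{in}(\mu^+),\theta^+)-\mathcal U(\mathrm{in}(\mu),\theta).
$$

The right side telescopes along a finitely supported sequence, so $\Phi\ge0$. ∎

### 5.2. Reduction to One Output

Let $L_0=2^{28}$. For a finitely supported scalar sequence $\lambda$, put

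$$
\mu_k=(\lambda_{k+2^a})_{a=1}^{26},\qquad \Phi_1(\lambda)=\sum_k\varphi(\mu_k,\mu_{k+L_0}).
$$

**Lemma 7.** The functional $\Phi_1$ takes a positive value. It takes a negative value if and only if the instance is solvable.

*Proof.* The value $\Phi_1(\lambda)$ is the sum of $\Phi$ over the subsequences $(\mu_{\varrho+kL_0})_k$, for $0\le\varrho<L_0$. So $\Phi\ge0$ implies $\Phi_1\ge0$.

Conversely, given a sequence $\bar\mu$, set $\lambda_{kL_0+2^a}=(\bar\mu_k)_a$ and let $\lambda$ vanish elsewhere. The subsequence with $\varrho=0$ is $\bar\mu$. For $\varrho\ne0$, coordinate $a$ can be nonzero only if $\varrho\equiv2^b-2^a \pmod{L_0}$ for some $b\neq a$. These differences are distinct modulo $L_0$, so at most one coordinate is active.

By Lemma 6(a), $\Phi_1(\lambda)=\Phi(\bar\mu)$. Parts (b) and (c) of that lemma complete the proof. ∎

Since $a\wedge b=|a|+|b|-\tfrac12(|a+b|+|a-b|)$, we can write

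$$
\varphi(\Lambda)=\sum_{i=1}^I|b_i^\top\Lambda|-\sum_{j=1}^J|a_j^\top\Lambda|,\qquad \Lambda\in\mathbb R^{52}.
$$

The vectors $b_i,a_j$ are rational and computable, and $I,J$ do not depend on the instance. After multiplying $\varphi$ by a positive rational, we may assume $\|b_i\|_2\le1$. Moreover,

$$
\Phi_1(\lambda)=\sum_k\varphi\big((\lambda_{k+e})_{e\in\mathcal E}\big)
$$

for a fixed list $\mathcal E$ of 52 positive offsets.

### 5.3. Reduction to Euclidean Noise Bounds

A Euclidean norm equals the sum of the norms of its blocks only when at most one block is nonzero. We will place the terms of $\varphi$ at different delays, so that overlaps between blocks always reduce $g^1$ at least as much as $g^2$.

For a nonnegative, finitely supported vector $x$, define the *defect* $\delta(x)=\|x\|_1-\|x\|_2$. It is nonnegative, positively homogeneous, and nondecreasing in each entry.

**Lemma 8.** Let $\mathcal S=\{2,4,\dots,2^\kappa\}$. Every nonnegative, finitely supported sequence $x$ satisfies

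$$
\sum_{k\in\mathbb Z}\delta(x|_{k+\mathcal S})\le\Big(\kappa-\frac{\kappa-1}{8\sqrt\kappa}\Big)\delta(x).
$$

*Proof.* Normalize $\|x\|_2=1$, and put $s_k=\|x|_{k+\mathcal S}\|_2$. Each integer lies in $\kappa$ translates of $\mathcal S$, so $\sum_ks_k^2=\kappa$ and

$$
\sum_k\delta(x|_{k+\mathcal S})=\kappa\,\delta(x)-\sum_ks_k(1-s_k).
$$

Call a translate *heavy* if $s_k^2>3/4$, and *light* otherwise. Distinct translates share at most one point. Two heavy translates must therefore share a point $t$ with $x_t^2>1/2$, and there is at most one such point. Hence every integer, with at most one exception, lies in at least $\kappa-1$ light translates.

A light translate satisfies

$$
s_k(1-s_k)\ge\frac{s_k}{8}\ge\frac{\|x|_{k+\mathcal S}\|_1}{8\sqrt\kappa}.
$$

The exceptional entry is at most one, so summation gives

$$
\sum_ks_k(1-s_k)\ge\frac{\kappa-1}{8\sqrt\kappa}\,(\|x\|_1-1)=\frac{\kappa-1}{8\sqrt\kappa}\,\delta(x). \qquad∎
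$$

**Lemma 9.** There are integers $n$ and $L_1$, independent of the instance, and computable matrices $W^1,W^2\in\mathbb Q^{n\times n}$ such that

$$
g^2(\lambda)-g^1(\lambda)\ge\sum_{\varrho=0}^{L_1-1}\Phi_1\big((\lambda_{\varrho+kL_1})_k\big)
$$

for all finitely supported $\lambda$. Equality holds when $\lambda$ is supported on $L_1\mathbb Z$.

*Proof.* Choose $\kappa$ with $(\kappa-1)/(8\sqrt\kappa)\ge I+1$, so that in particular $\kappa>I+1$. Put

$$
L=2^\kappa,\qquad B=(\kappa-I)L,\qquad L_1=B+J+1 .
$$

Let $\Lambda_k=(\lambda_{k+L_1e})_{e\in\mathcal E}$, and form the block vectors

$$
\begin{aligned}
Y_k^1&=\big((\Lambda_{k+t}/L)_{1\le t\le B},\ (a_j^\top\Lambda_{k+B+j})_{1\le j\le J}\big),\\
Y_k^2&=\big((b_i^\top\Lambda_{k+2^i})_{1\le i\le I},\ (\Lambda_{k+2^i})_{I<i\le\kappa}\big).
\end{aligned}
$$

For a large enough fixed $n$, each has dimension at most $n$ and is a rational linear function of $\lambda_{k+1},\dots,\lambda_{k+n}$. Padding with zeros defines $W^q$ such that $g^q(\lambda)=\sum_k\|Y_k^q\|_2$.

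Let $\Delta^q$ be the sum over $k$ of the defect of the vector of block norms of $Y_k^q$. Put $x_k=\|\Lambda_k\|_2$. The sum of all block norms in each mode contains the term $(\kappa-I)\sum_kx_k$, because $B/L=\kappa-I$. These terms cancel, leaving

$$
g^2(\lambda)-g^1(\lambda)=\sum_k\varphi(\Lambda_k)+\Delta^1-\Delta^2 .
$$

Splitting $k$ into residue classes modulo $L_1$ shows that $\sum_k\varphi(\Lambda_k)$ is the right side of the claimed inequality.

If $\lambda$ is supported on $L_1\mathbb Z$, then so is $\Lambda$. Each $Y_k^q$ then has at most one nonzero block, so $\Delta^1=\Delta^2=0$.

It remains to show that $\Delta^1\ge\Delta^2$ in general. Let $x^{(j)}$ equal $x$ on the window $\{j+1,\dots,j+B\}$ and vanish elsewhere. Monotonicity of $\delta$ and the bounds $\|b_i\|_2\le1$ give

$$
\Delta^1\ge\frac1L\sum_j\delta(x^{(j)}),\qquad \Delta^2\le\sum_k\delta(x|_{k+\mathcal S}).
$$

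Each translate $k+\mathcal S$ lies in at least $B-L=(\kappa-I-1)L$ windows. Applying Lemma 8 to each $x^{(j)}$, we obtain

$$
\begin{aligned}
(\kappa-I-1)L\,\Delta^2&\le\sum_j\sum_k\delta\big(x^{(j)}|_{k+\mathcal S}\big)\\
&\le(\kappa-I-1)\sum_j\delta(x^{(j)})\le(\kappa-I-1)L\,\Delta^1 . \qquad∎
\end{aligned}
$$

**Theorem 3 (Undecidability of Mode Detectability).** There is a fixed $n$ for which no algorithm decides, given $W^1,W^2\in\mathbb Q^{n\times n}$, whether system (5) is mode detectable. This remains true under the promise that the system is mode identifiable under (T) and that one of the following holds:

(a) the system is mode detectable;

(b) mode 2 is consistent with all data that mode 1 can generate.

*Proof.* Given a correspondence instance, construct $W^1,W^2$ by Lemma 9. By Lemmas 7 and 9, $g^2-g^1$ always takes a positive value. Lemma 5 then shows that mode 1 becomes inconsistent along every run of mode 2. In particular, the modes share no run, so the system is identifiable.

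By Lemmas 7 and 9 again, $g^2-g^1$ takes a negative value exactly when the instance is solvable. Lemma 5 gives (a) for solvable instances and (b) for the others. ∎

Because of the promise, the result is insensitive to how the noise is quantified. Elimination of mode 2 for some noise sequence, for almost all sequences, and for all rich sequences are equivalent on these instances.

**Corollary 3.** Consider the systems (5) of this dimension, with rational $\eta_v$. No computable function of $(W^1,W^2)$ bounds the earliest time at which data from mode 1 can refute mode 2, over the instances where such a time exists. Moreover, there is no sound and complete family of finite, algorithmically checkable certificates that mode 2 can never be refuted.

*Proof.* For a given horizon, the existence of refuting data is a first-order sentence over the reals, which is decidable [20]. A computable bound would therefore contradict Theorem 3. So would a complete family of certificates, since one could enumerate horizons and certificates in parallel. ∎

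**Remark 2.** A prior bound $\|x_0\|_2\le\delta_0$ with $\delta_0>0$, as used in [1], changes none of Theorems 1 and 2 or the undecidability of mode detectability. Lemma 1 holds for every $x_0$, and Lemma 4 uses zero initial states.

For undecidability, scale both matrices by a common factor so that $n\|W^2\|_2\le\delta_0$. In an unsolvable instance, take a run of mode 1 from $x_0=0$ and prepend $n$ steps of zero noise. By Lemma 5, mode 2 explains every finite part of the extended data. Its state after those $n$ steps has norm at most $n\|W^2\|_2\le\delta_0$, so mode 2 is still never eliminated. In a solvable instance, the prior bound can only help elimination.

## 6. Illustrative Examples

In the first two examples, $w_k$ and $v_k$ are scalars with $|w_k|\le1$ and $|v_k|\le\eta_v$.

*A mode that cannot be eliminated.* Consider

$$
q=1:\ y_k=\tfrac12(w_{k-1}+w_{k-2})+v_k,\qquad q=2:\ y_k=w_{k-1}+v_k .
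$$

Mode 2 explains every output of mode 1, so the system is not mode detectable. However, under (T), the supremum of $y_t-y_{t+1}$ after the initial transient is $1+2\eta_v$ in mode 1 and $2+2\eta_v$ in mode 2. Algorithm 1 reports mode 1 until this difference reaches $\tfrac32+2\eta_v$, and is eventually correct.

The space $R_1=\operatorname{span}(\zeta+\zeta^2)$ meets every shift of $R_1'=\operatorname{span}(\zeta)$ and $R'_2=\operatorname{span}(1)$ trivially. Hence the mode is identifiable even when the noise sets are unknown.

*Modes with the same spectrum.* Consider

$$
q=1:\ y_k=w_{k-1}+2w_{k-2}+v_k,\qquad q=2:\ y_k=2w_{k-1}+w_{k-2}+v_k .
$$

With independent white Gaussian noises, the two stationary output laws would coincide. Under (T), the test $2y_t-y_{t+1}$ has thresholds $5+3\eta_v$ and $7+3\eta_v$, so it separates the modes.

*Attack locations.* If two modes differ only in $G$ and $H$, then $P_i=P_i'$ for all $i$, and they are not identifiable. This reflects the attacker's option of remaining silent. Locating an attack requires an assumption on its size, which we have not made.

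## 7. Conclusion

For linear hidden mode systems with arbitrary unknown inputs and rich bounded noise, we characterized when the output determines the mode. The criteria can be tested in polynomial time for rational data. A running-maximum observer attains them for tight bounds, and for unknown noise sets of known thickness. Whether elimination alone succeeds is undecidable, even for one sensor and two modes with nilpotent dynamics.

The positive results cover linear modes and small bounded nonlinear perturbations, and they do not extend here to general nonlinear modes. The negative result concerns the exact question, with no prescribed margin, and uses a very large fixed dimension. Decidability of mode detectability in low dimensions remains open.

## References

[1] M. Khajenejad, S. Z. Yong, Simultaneous mode, state and input set-valued observers for switched nonlinear systems, arXiv:2102.10793, 2021.

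[2] M. Khajenejad, S. Z. Yong, Simultaneous mode, input and state set-valued observers with applications to resilient estimation against sparse attacks, arXiv:2001.07370, 2020.

[3] M. Khajenejad, S. Z. Yong, Resilient interval observer for simultaneous estimation of states, modes and attack policies, arXiv:2111.01873, 2021.

[4] S. Z. Yong, M. Zhu, E. Frazzoli, Simultaneous mode, input and state estimation for switched linear stochastic systems, arXiv:1606.08323, 2016.

[5] F. Harirchi, N. Ozay, Guaranteed model-based fault detection in cyber-physical systems: A model invalidation approach, Automatica 93 (2018).

[6] P. Rosa, C. Silvestre, On the distinguishability of discrete linear time-invariant dynamic systems, Proc. IEEE CDC-ECC, 2011.

[7] P. Hespanhol, A. Aswani, Statistical consistency of set-membership estimator for linear systems, arXiv:1903.07552, 2019.

[8] H. Xu, Y. Li, On the sample complexity of set membership estimation for linear systems with disturbances bounded by convex sets, arXiv:2406.00574, 2024.

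[9] E. Y. Chow, A. S. Willsky, Analytical redundancy and the design of robust failure detection systems, IEEE Trans. Automat. Control 29 (1984).

[10] M. Kanter, The $L^p$ norm of sums of translates of a function, Trans. Amer. Math. Soc. 179 (1973).

[11] A. M. Kagan, Yu. V. Linnik, C. R. Rao, Characterization Problems in Mathematical Statistics, Wiley, 1973.

[12] S. Cruces, Bounded component analysis of linear mixtures: A criterion of minimum convex perimeter, IEEE Trans. Signal Process. 58 (2010).

[13] A. Kulmburg, M. Althoff, On the co-NP-completeness of the zonotope containment problem, Eur. J. Control 62 (2021).

[14] V. D. Blondel, J. N. Tsitsiklis, A survey of computational complexity results in systems and control, Automatica 36 (2000).

[15] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, J. Worrell, On the decidability of reachability in linear time-invariant systems, Proc. HSCC, 2019.

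[16] J. Löfberg, The global asymptotic stability problem for linear MPC is undecidable, arXiv:2609.09930, 2026.

[17] M. S. Paterson, Unsolvability in $3\times3$ matrices, Stud. Appl. Math. 49 (1970).

[18] R. Schneider, Convex Bodies: The Brunn–Minkowski Theory, 2nd ed., Cambridge University Press, 2014.

[19] Y. Matiyasevich, G. Sénizergues, Decision problems for semi-Thue systems with a few rules, Theoret. Comput. Sci. 330 (2005).

[20] A. Tarski, A Decision Method for Elementary Algebra and Geometry, University of California Press, 1951.

[21] A. S. Besicovitch, On the linear independence of fractional powers of integers, J. London Math. Soc. 15 (1940).

## Appendix A. Computing the Criteria in Theorem 2

Let $\chi=\det(I-\zeta A)\det(I-\zeta A')$. The matrices $\chi\Theta$, $\chi O$, $\chi O'$, $\chi F_i$ and $\chi F_j'$ are polynomial of degree at most $2n$. Every minor of $\chi\Theta$ has degree at most $4np$. Evaluation at $4np+1$ integers therefore reveals the rank of $\chi\Theta$ and a nonsingular submatrix $\Theta_1$ of that size.

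Let $\Theta_2$ consist of the remaining rows of $\chi\Theta$ in the same columns. Up to a permutation of the outputs, take

$$
N=\chi\,\big[-\Theta_2\operatorname{adj}\Theta_1\ \ \ (\det\Theta_1)I\big], \tag{7}
$$

with $N=\chi I$ if $\Theta=0$ or $p=0$. This matrix has full row rank and annihilates a basis of the column space of $\Theta$. Its rows thus form a basis of the left kernel, and $D=2n(2p+1)$ is a valid degree bound.

For rational data, all the determinants have polynomial bit size and can be computed in polynomial time by evaluation and interpolation. Testing whether the pair is interlocked then takes polynomially many subspace intersections and rank computations over $\mathbb Q$.

Shapes are rational matrices, so comparing signatures reduces to testing equality of sums of square roots of positive rationals. Group the radicands according to whether their ratio is the square of a rational number. Square roots from different groups are linearly independent over $\mathbb Q$ [21]. The comparison therefore reduces to one rational identity per group, which can be checked in polynomial time. ∎
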